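\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{observation}{Observation}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Pauli tomography via Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring each qubit in a Pauli basis is the standard way to reconstruct a quantum state. Yu proved that $\mathcal{O}(10^n\log(1/\delta)/\eps^2)$ copies measured in this way determine an $n$-qubit state to trace norm error $\eps$ with confidence $1-\delta$. We give a simpler proof. Earlier proofs apply a concentration inequality to the whole error matrix. Ours bounds the error of one Pauli coefficient at a time, as for a biased coin, and averages these bounds by Jensen's inequality, so that the correlations between coefficients never enter. The only counting needed is $(1+3+3+3)^n=10^n$. The same argument gives Yu's upper bound for quantum overlapping tomography, and one application of the Cauchy--Schwarz inequality gives the accompanying lower bound for joint measurements.
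\end{abstract}

\section{Introduction}

How many copies of a quantum state must be consumed in order to describe it classically? This is the question of \textit{quantum state tomography}, and its answer depends on the available measurements. Consider $n$ qubits, trace norm error $\eps$ and constant confidence. With joint measurements on all copies the answer is $\Theta(4^n/\eps^2)$ \cite{HHJWY,OW}. With arbitrary measurements on one copy at a time it is $\Theta(8^n/\eps^2)$ \cite{KRT,HHJWY,CHLLS}. For Pauli measurements, which address one qubit at a time, the bounds $\mathcal{O}(n16^n/\eps^2)$ \cite{FGLE} and $\mathcal{O}(n12^n/\eps^2)$ \cite{GKKT} were followed by Yu's bound $\mathcal{O}(10^n\log(1/\delta)/\eps^2)$ for confidence $1-\delta$ \cite{Yu}; see also \cite{ADLYa}. Acharya, Dharmavarapu, Liu and Yu showed that the base $10$ is optimal: single-qubit measurements require $\Omega(10^n/(\sqrt n\,\eps^2))$ copies \cite{ADLYb}.

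The mean squared error of Pauli tomography is easy to bound \cite[Sec.~2.1]{ADLYb}, but on its own it gives a factor $1/\delta$ in place of $\log(1/\delta)$. The obstacle is that each copy contributes to $2^n$ Pauli coefficients, whose estimates are therefore correlated. A union bound over the coefficients loses a factor $n$. Ref.~\cite{Yu} overcomes this by bounding the expected error, bounding separately the effect of one outcome on the error matrix, and applying McDiarmid's inequality. De Gois and Kleinmann \cite{dGK} instead bound the columns of the inverse measurement map and apply a vector Bernstein inequality, which they derive from the matrix Bernstein inequality with intrinsic dimension. A random matrix treatment of the $10^n$ scaling appears in \cite{KGN}.

In \textit{quantum overlapping tomography}, introduced by Cotler and Wilczek \cite{CW}, only the reduced states on small sets of qubits are wanted. Random Pauli measurements estimate many low-weight observables at once \cite{EHF,HKP20,HKP21}. Ref.~\cite{Yu} used them to settle the sample complexity for sets of constant size, by combining the tomography theorem with an estimate showing that every local basis is chosen often enough.

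\subsection{Our results}

We give self-contained proofs of both theorems of Ref.~\cite{Yu}. Logarithms are natural. Explicit bounds hold for all $\eps>0$ and $0<\delta<1$ unless a range is stated. Asymptotic notation refers, as usual, to $\eps\le 2$ and $\delta\le 1/3$.

\begin{prob}\label{prob:state}
From copies of an unknown $n$-qubit state $\rho$, produce a density matrix $\sigma$ that satisfies $\|\sigma-\rho\|_1<\eps$ with probability at least $1-\delta$.
\end{prob}

The main theorem is the following.

\begin{thm}[Yu \cite{Yu}, up to constants]\label{thm:state}
Problem~\ref{prob:state} is solved by nonadaptive Pauli measurements on $N$ copies, where $N$ is any multiple of $3^n$ with
\[
N\ge \frac{4\cdot 10^n\log(3/\delta)}{\eps^2}.
\]
In particular, $\mathcal{O}(10^n\log(1/\delta)/\eps^2)$ copies suffice.
\end{thm}

We keep the measurements and the linear estimator of Ref.~\cite{Yu}, as well as its passage to the Hilbert--Schmidt norm. What changes is the probabilistic argument. After rescaling, the squared error is a \emph{convex combination} of the normalized squared errors of $4^n$ coins. Each of these has exponential moment at most $3$, and hence so does the combination, however the coins are correlated. This one step replaces the variance computation, the bounded-difference computation and McDiarmid's inequality. It uses no martingale and no vector or matrix concentration inequality.

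This use of convexity is classical. Hoeffding applied it to sums of dependent variables \cite[Sec.~5]{Hoeffding}, and it underlies the triangle inequality for the sub-exponential norm \cite[Sec.~2.7]{Vershynin}. Our contribution is the observation that it suffices for Theorem~\ref{thm:state}.

The second problem is overlapping tomography. Write $\rho_S$ for the reduced state of $\rho$ on a set $S$ of qubits.

\begin{prob}\label{prob:overlap}
Let $1\le k\le n$. From copies of $\rho$, produce density matrices $\sigma_S$ such that, with probability at least $1-\delta$, the inequality $\|\sigma_S-\rho_S\|_1<\eps$ holds for all $S$ with $|S|\le k$ simultaneously. In the partial version, this is required only for $M$ prescribed sets of size at most $k$.
\end{prob}

\begin{thm}[Yu \cite{Yu}, up to constants]\label{thm:overlap}
The partial version of Problem~\ref{prob:overlap} is solved by Pauli measurements on any number $N\ge 12\cdot 10^k\eps^{-2}\log(3M/\delta)$ of copies. The same holds for the full version with $M=\binom nk$. Conversely, if $\eps\le 1/2$ and $\delta\le 1/3$, the full version requires $N\ge\log(n/\delta)/(16\eps^2)$ copies, even with joint measurements. In this range and for constant $k$, its sample complexity is therefore $\Theta(\eps^{-2}\log(n/\delta))$.
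\end{thm}

\section{Preliminaries}

Let $I,X,Y,Z$ be the identity and the three Pauli matrices. The letter $P=P_1\otimes\cdots\otimes P_n$ ranges over $\{I,X,Y,Z\}^{\otimes n}$. The support of $P$ is $\supp P=\{i:P_i\ne I\}$, and its weight $|P|$ is the size of the support. These operators are orthogonal, with $\tr P^2=2^n$, so
\[
\rho=2^{-n}\sum_P\alpha_PP,\qquad \alpha_P=\tr(\rho P).
\]

Given real estimates $\hat\alpha_P$ with errors $D_P=\hat\alpha_P-\alpha_P$, put $L=2^{-n}\sum_P\hat\alpha_PP$. Since $L$ need not be a state, we define the \emph{reconstruction} $\sigma$ as the density matrix closest to $L$ in the Hilbert--Schmidt norm $\|\cdot\|_2$. The density matrices form a closed convex set, so $\tr[(L-\sigma)(\rho-\sigma)]\le0$, and hence $\|\sigma-\rho\|_2\le\|L-\rho\|_2$. With the Cauchy--Schwarz inequality for the $2^n$ eigenvalues of $\sigma-\rho$, this gives
\begin{equation}\label{eq:norm}
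\|\sigma-\rho\|_1^2\le 2^n\|\sigma-\rho\|_2^2\le 2^n\|L-\rho\|_2^2=\sum_PD_P^2 .
\end{equation}

We also need the textbook tail bound for one coin \cite{Hoeffding}, whose proof we recall.

\begin{lem}\label{lem:coin}
If $\hat\alpha$ is the average of $h$ independent $\pm1$ variables of mean $\alpha$, then for all $t>0$,
\[
\Pr(|\hat\alpha-\alpha|\ge t)\le 2e^{-ht^2/2}.
\]
\end{lem}

\begin{proof}
The logarithmic moment generating function of one variable is $\psi(\lambda)=\log(\cosh\lambda+\alpha\sinh\lambda)$. It satisfies $\psi(0)=0$, $\psi'(0)=\alpha$ and $\psi''=1-(\psi')^2\le1$, so $\psi(\lambda)\le\alpha\lambda+\lambda^2/2$. Thus $\E e^{\pm th(\hat\alpha-\alpha)}\le e^{ht^2/2}$, and Markov's inequality bounds each tail by $e^{ht^2/2-ht^2}$.
\end{proof}

\section{State Tomography Using Pauli Measurements}\label{sec:state}

To measure a copy in the basis $B\in\{X,Y,Z\}^n$ is to measure $B_i$ on qubit $i$ for every $i$, which gives signs $s_1,\dots,s_n$. Say that $B$ \emph{covers} $P$ if $B_i=P_i$ for all $i\in\supp P$. As in Ref.~\cite{Yu}, one copy serves every operator that its basis covers.

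\begin{observation}\label{obs:sign}
If $B$ covers $P$, then $\prod_{i\in\supp P}s_i$ is the eigenvalue of $P$ on the observed basis vector. It is therefore a $\pm1$ variable of mean $\alpha_P$.
\end{observation}

The scheme measures $N/3^n$ copies in each of the $3^n$ bases. It takes $\hat\alpha_P$ to be the average of the sign in Observation~\ref{obs:sign} over all copies whose basis covers $P$, and it outputs the reconstruction $\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Exactly $3^{n-|P|}$ bases cover $P$, so $\hat\alpha_P$ is an average of $h_P=N/3^{|P|}$ signs. They come from different copies and are independent. By Lemma~\ref{lem:coin},
\begin{equation}\label{eq:tail}
\Pr(|D_P|\ge t)\le 2e^{-h_Pt^2/2}\qquad\text{for all }t>0 .
\end{equation}
Equivalently, $\Pr(e^{h_PD_P^2/4}\ge u)\le 2/u^2$ for all $u>1$. Therefore
\begin{equation}\label{eq:moment}
\E\, e^{h_PD_P^2/4}\le 1+\int_1^\infty\frac{2}{u^2}\,du=3 .
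\end{equation}
The weights $q_P=3^{|P|}/10^n$ sum to one, because $\sum_P3^{|P|}=(1+3+3+3)^n$. They also satisfy $q_Ph_P=N/10^n$ for every $P$. By \eqref{eq:norm}, Jensen's inequality and \eqref{eq:moment},
\begin{equation}\label{eq:jensen}
\E\exp\Big(\frac{N\|\sigma-\rho\|_1^2}{4\cdot10^n}\Big)
\le \E\exp\Big(\sum_Pq_P\,\frac{h_PD_P^2}{4}\Big)
\le \sum_Pq_P\,\E\, e^{h_PD_P^2/4}\le 3 .
\end{equation}
Markov's inequality now gives
\begin{equation}\label{eq:final}
\Pr(\|\sigma-\rho\|_1\ge\eps)\le 3\exp\Big(-\frac{N\eps^2}{4\cdot10^n}\Big),
\end{equation}
which is at most $\delta$ for the stated $N$. Rounding up to a multiple of $3^n$ adds fewer than $3^n$ copies.
\end{proof}

For later use we record what this proof assumed.

\begin{observation}\label{obs:general}
The derivation of \eqref{eq:final} used only the tail bounds \eqref{eq:tail} with $h_P=N/3^{|P|}$. It applies to any real $N>0$ and to any estimates that obey these bounds, whatever their joint distribution.
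\end{observation}

\section{Quantum Overlapping Tomography}

This section proves the two halves of Theorem~\ref{thm:overlap}.

\subsection{Lower bound for joint measurements}

Ref.~\cite{Yu} uses $2^n$ product states and a lower bound on binomial tails. We use $n+1$ states and compute a purity. This is an operator form of the standard $\chi^2$ argument for testing many hypotheses \cite[Ch.~2]{Tsybakov}.

Let $\eps\le1/2$ and $\delta\le1/3$. Put $\tau_0=(I/2)^{\otimes n}$, and for $1\le j\le n$ obtain $\tau_j$ by replacing the $j$th factor with the state $I/2+\eps Z$. Suppose that a procedure solves Problem~\ref{prob:overlap} with $N$ copies. For $0\le j\le n$, let $E_j$ be the POVM element, acting on all $N$ copies, of the event that the output is a correct answer for $\tau_j$.

For any two of these states there is a qubit on which their marginals are at trace norm distance $2\eps$. The $n+1$ events are therefore disjoint, and
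\[
E_j\ge0,\qquad \sum_{j=0}^nE_j\le I^{\otimes nN},\qquad \tr(E_j\tau_j^{\otimes N})\ge1-\delta .
\]
On input $\tau_0$, the events with $j\ge1$ have total probability at most $\delta$. Hence some $j\ge1$ has $2^{-nN}\tr E_j\le\delta/n$. For this $j$, use the Cauchy--Schwarz inequality together with $E_j^2\le E_j$ and $\tr\tau_j^2=2^{-n}(1+4\eps^2)$:
\[
(1-\delta)^2\le\big[\tr(E_j\tau_j^{\otimes N})\big]^2
\le\tr(E_j^2)\,(\tr\tau_j^2)^N
\le\frac{\delta}{n}(1+4\eps^2)^N .
\]
Since $n/\delta\ge3$ and $3^{3/4}>9/4$, it follows that
\[
e^{4\eps^2N}\ge\frac49\cdot\frac n\delta\ge\Big(\frac n\delta\Big)^{1/4}.
\]
Thus $N\ge\log(n/\delta)/(16\eps^2)$.

\subsection{Upper bound for Pauli measurements}

Measure each of $N$ copies in an independent, uniformly random basis $B\in\{X,Y,Z\}^n$. Let $H_P$ be the number of copies whose basis covers $P$. Define $\hat\alpha_P$ as the average of the corresponding signs, with $\hat\alpha_P=0$ if $H_P=0$. For each prescribed set $S$, output the $|S|$-qubit reconstruction $\sigma_S$ formed from the $\hat\alpha_P$ with $\supp P\subseteq S$. The corresponding $\alpha_P$ are exactly the Pauli coefficients of $\rho_S$.

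By Observation~\ref{obs:general}, we need only a tail bound for a single coefficient, and we obtain it as in \cite[Sec.~III]{HKP21}. Conditional on the bases, Lemma~\ref{lem:coin} bounds the probability of $|D_P|\ge t$ by $2e^{-H_Pt^2/2}$; this bound is trivially true when $H_P=0$. The count $H_P$ is binomial with parameters $N$ and $3^{-|P|}$. So for $0<t\le2$,
\[
\Pr(|D_P|\ge t)\le 2\,\E\, e^{-H_Pt^2/2}
=2\Big(1-\frac{1-e^{-t^2/2}}{3^{|P|}}\Big)^N
\le2\exp\Big(-\frac{N/3}{3^{|P|}}\cdot\frac{t^2}{2}\Big),
\]
where we used $1-e^{-x}\ge x/(1+x)\ge x/3$ for $0\le x\le2$. For $t>2$ the probability is zero.

This is \eqref{eq:tail} with $N/3$ in place of $N$. Observation~\ref{obs:general}, applied to the $|S|\le k$ qubits of $S$, gives
\[
\Pr(\|\sigma_S-\rho_S\|_1\ge\eps)\le3\exp\Big(-\frac{N\eps^2}{12\cdot10^k}\Big)\le\frac\delta M .
\]
A union bound over the $M$ sets settles the partial version. For the full version, prescribe the $\binom nk$ sets of size $k$. Estimates for smaller sets are then obtained by partial trace, which does not increase the trace norm. For constant $k$ we have $\log(3\binom nk/\delta)=\mathcal{O}(\log(n/\delta))$, which matches the lower bound. This proves Theorem~\ref{thm:overlap}.\qed

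\section{Discussion}

The factor $\log(1/\delta)$ in Theorem~\ref{thm:state} can be reached by two other standard routes, and each needs an ingredient that \eqref{eq:jensen} avoids. One can average the single-copy estimators $\bigotimes_i\frac12(I+3s_iB_i)$ of \cite{GKKT,HKP20}, which have squared Hilbert--Schmidt norm $5^n$, and then invoke a dimension-free inequality for random vectors, such as Pinelis's martingale inequality \cite{Pinelis}. This is close to the route of \cite{dGK}, and it leaves the correlations to the cited inequality. Alternatively, one can bound the mean squared error, repeat the whole experiment and select a median of the estimates \cite{NY}. That changes the estimator, and it needs a selection argument in addition to a tail bound for coins. The proof in Section~\ref{sec:state} obtains the exponential tail from the same sum $\sum_P3^{|P|}$ that is needed for the mean alone.

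Although the proof ignores the joint distribution of the coefficients, it improves if some independence is put back, in the manner of \cite[Sec.~5]{Hoeffding} and \cite{Janson}. In the scheme of Section~\ref{sec:state}, each basis covers exactly one operator with a given support $A$. The errors $D_P$ with $\supp P=A$ thus depend on fixed disjoint sets of copies and are independent. By \eqref{eq:moment},
\[
W_A=\sum_{P:\,\supp P=A}\Big(\frac{h_PD_P^2}{4}-\log3\Big)
\qquad\text{satisfies}\qquad \E\, e^{W_A}\le1 .
\]
The weights $3^{|A|}/4^n$ sum to one over $A\subseteq\{1,\dots,n\}$. Jensen's inequality therefore gives $\E e^W\le1$ for
\[
W=\sum_A\frac{3^{|A|}}{4^n}W_A=\frac1{4^n}\Big(\frac N4\sum_PD_P^2-10^n\log3\Big).
\]
Hence $W<\log(1/\delta)$ with probability at least $1-\delta$. By \eqref{eq:norm}, the same scheme solves Problem~\ref{prob:state} as soon as
\[
N\ge\frac{4\big(10^n\log3+4^n\log(1/\delta)\big)}{\eps^2}.
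\]
In particular, $\mathcal{O}(10^n/\eps^2)$ copies already give failure probability at most $\exp(-(5/2)^n)$. We do not claim that the coefficient $4^n$ is optimal.

\begin{thebibliography}{99}

\bibitem{HHJWY} J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, Sample-optimal tomography of quantum states, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).

\bibitem{OW} R. O'Donnell and J. Wright, Efficient quantum tomography, in \emph{Proc. STOC} (2016).

\bibitem{KRT} R. Kueng, H. Rauhut and U. Terstiege, Low rank matrix recovery from rank one measurements, Appl. Comput. Harmon. Anal. \textbf{42}, 88 (2017).

\bibitem{CHLLS} S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, When does adaptivity help for quantum state learning?, in \emph{Proc. FOCS} (2023).

\bibitem{FGLE} S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert, Quantum tomography via compressed sensing: error bounds, sample complexity, and efficient estimators, New J. Phys. \textbf{14}, 095022 (2012).

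\bibitem{GKKT} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng and J. A. Tropp, Fast state tomography with optimal error bounds, J. Phys. A \textbf{53}, 204001 (2020).

\bibitem{Yu} N. Yu, Sample efficient tomography via Pauli measurements, arXiv:2009.04610 (2020).

\bibitem{ADLYa} J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, Pauli measurements are not optimal for single-copy tomography, arXiv:2502.18170 (2025).

\bibitem{ADLYb} J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, Pauli measurements are near-optimal for single-qubit tomography, arXiv:2507.22001 (2025).

\bibitem{dGK} C. de Gois and M. Kleinmann, User-friendly confidence regions for quantum state tomography, arXiv:2308.01851 (2023).

\bibitem{KGN} N. Keenan, J. Goold and A. Nico-Katz, A random matrix theory of Pauli tomography, arXiv:2506.12010 (2025).

\bibitem{CW} J. Cotler and F. Wilczek, Quantum overlapping tomography, Phys. Rev. Lett. \textbf{124}, 100401 (2020).

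\bibitem{EHF} T. J. Evans, R. Harper and S. T. Flammia, Scalable Bayesian Hamiltonian learning, arXiv:1912.07636 (2019).

\bibitem{HKP20} H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).

\bibitem{HKP21} H.-Y. Huang, R. Kueng and J. Preskill, Efficient estimation of Pauli observables by derandomization, arXiv:2103.07510 (2021).

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).

\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009).

\bibitem{Pinelis} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. \textbf{22}, 1679 (1994).

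\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization} (Wiley, 1983).

\bibitem{Janson} S. Janson, Large deviations for sums of partly dependent random variables, Random Structures Algorithms \textbf{24}, 234 (2004).

\end{thebibliography}

\end{document}
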